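# A short convergence proof for doubly stochastic primal-dual splitting with variance reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vũ and Papadimitriou proved that a reflected primal-dual splitting method with loopless variance reduction converges weakly, almost surely, to a saddle point. We give a short proof of their theorem. Its Lyapunov function contains no function values, and the variance of the gradient estimator cancels against a cocoercivity term. The proof needs only one bound on the nondecreasing stepsizes. This bound follows from the original hypotheses and does not involve the updating probabilities. The same estimates give the convergence of the gap functions, the linear rate and the oracle complexity.

**Keywords:** Saddle point problem, Primal-dual splitting, Variance reduction, Cocoercivity, Almost sure convergence, Linear convergence.

**Mathematics Subject Classifications (2010)**: 47H05, 49M29, 90C15, 90C25.

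## 1 Introduction

This note concerns the convergence theory of [16] for the following problem.

**Problem 1.1** Let $L\colon\mathcal H\to\mathcal G$ be a bounded linear operator between separable real Hilbert spaces, and let $\mu,\nu>0$. Let $f$ on $\mathcal H$ and $g,\ell_1,\dots,\ell_{n_d}$ on $\mathcal G$ be proper, lower semicontinuous and convex. Each $\ell_j$ is $1/\nu$-strongly convex, so that its conjugate $\ell_j^\star$ has a $\nu$-Lipschitz gradient. Let $h_1,\dots,h_{n_p}\colon\mathcal H\to\mathbb R$ be convex with $\mu$-Lipschitz gradients. Put $h=\frac1{n_p}\sum_i h_i$ and $\ell^\star=\frac1{n_d}\sum_j\ell_j^\star$. The task is to find a saddle point of

$$K(x,v)=h(x)+f(x)+\langle Lx\mid v\rangle-g^\star(v)-\ell^\star(v),\tag{1.1}$$

the Lagrangian associated with minimizing $h+(\ell\,\square\,g)\circ L+f$.

**Prior and related work**: The main theorem of Vũ and Papadimitriou [16, Theorem 3.16] concerns Algorithm 3.1 below. It states that, almost surely, the iterates converge weakly to a saddle point, while the Lagrangian gap and the gradient error at the auxiliary points tend to zero. The closest arguments are the following.

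(i) The proof in [16], the only one we know, estimates differences of $K$ with the help of a second, full-gradient sequence. It moves the variance from the reflected point to the current iterate and bounds it there by the Lagrangian gap, which then enters the Lyapunov function. The smoothed gap requires a second one-step estimate and a second Lyapunov function.

(ii) Cevher and Vũ [4] analyze the deterministic reflected method, which goes back to Malitsky [10]. They use cocoercivity at the reflected point when the whole forward operator is cocoercive. In Problem 1.1 the coupling through $L$ generally rules this out. Nguyen and Vũ [12] prove weak convergence of a stochastic version under the assumption that the variances are summable. Here that summability has to be proved.

(iii) Davis [6] uses a cocoercivity-type condition to prove almost sure weak convergence of variance-reduced methods without reflection. Variance reduction for other primal-dual schemes is studied in [13], and for forward-reflected-backward splitting in [1, 15]. These works treat different iterations.

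**Contribution**:

(i) We prove the main theorem of [16], under weaker hypotheses, by adding two short inequalities. The variance is left at the reflected point, where cocoercivity cancels it. This removes the second sequence, the descent lemma and the comparison of the variance with the gap.

(ii) Function values appear only after a residual has been shown to vanish. The Lagrangian, partial and smoothed gaps are then all controlled by the definition of the subdifferential.

(iii) The same two inequalities give the linear rate of [16] and its complexity bound.

Apart from elementary convex analysis and probability, we use only the three classical facts in Lemma 2.1.

**Structure**: Section 2 sets up the product space. Section 3 contains the algorithm, the two inequalities and the convergence theorems. Section 4 counts gradient evaluations, and Section 5 concludes.

## 2 Preliminaries

**Assumptions.** As in [16], the set $\mathcal S$ of saddle points is nonempty. The stepsizes $(\tau_k)_{k\in\mathbb N}$ and $(\sigma_k)_{k\in\mathbb N}$ are deterministic and strictly positive, and they satisfy

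$$\tau_k\uparrow\tau,\qquad\sigma_k\uparrow\sigma,\qquad\kappa:=\max\{\tau\mu,\ \sigma\nu,\ 4\tau\sigma\|L\|^2\}<\tfrac14.\tag{2.1}$$

Constant sequences are allowed. Proposition 3.6 checks that the hypotheses of [16] imply (2.1).

**Notations.** We write $z=(x,v)$ for the points of $\mathcal Z=\mathcal H\times\mathcal G$ and equip this space with the inner product

$$\langle z\mid z'\rangle=\tau^{-1}\langle x\mid x'\rangle+\sigma^{-1}\langle v\mid v'\rangle.$$

Set $U_k(x,v)=(\tau x/\tau_k,\ \sigma v/\sigma_k)$ and $\|z\|_k^2=\langle U_kz\mid z\rangle$. Then $\|z\|_k\ge\|z\|_{k+1}\ge\|z\|$, and $U_k\to\mathrm{Id}$ in norm.

We use the monotone plus skew formulation of [3]. For a pair of indices $\iota=(i,j)$, define

$$Az=\tau\partial f(x)\times\sigma\partial g^\star(v),\qquad Bz=(\tau L^\star v,-\sigma Lx),\qquad C_\iota z=(\tau\nabla h_i(x),\sigma\nabla\ell_j^\star(v)).$$

Let $C=\operatorname{avg}_\iota C_\iota$, where $\operatorname{avg}_\iota$ is the mean over all pairs. The operator $A$ is monotone, $C$ is Lipschitz continuous, and $\mathcal S=\operatorname{zer}(A+B+C)$. Moreover, $A+C$ is the subdifferential in $\mathcal Z$ of $\Psi(z)=(f+h)(x)+(g^\star+\ell^\star)(v)$. Since $\|Bz\|^2=\tau\|L^\star v\|^2+\sigma\|Lx\|^2$, we have

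$$\langle Bz\mid z\rangle=0\qquad\text{and}\qquad\|B\|^2\le b^2:=\tau\sigma\|L\|^2\le\kappa/4.\tag{2.2}$$

**Lemma 2.1** *The following classical results hold.*

(i) (Baillon–Haddad [2, Corollary 18.17]) *If $\varphi$ is convex on a Hilbert space and $\nabla\varphi$ is $\mu$-Lipschitz, then $\|\nabla\varphi(x)-\nabla\varphi(x')\|^2\le\mu\langle\nabla\varphi(x)-\nabla\varphi(x')\mid x-x'\rangle$ for all $x,x'$.*

(ii) (Opial [2, Lemma 2.47]) *Let $S$ be a nonempty subset of a Hilbert space. If $\|z_k-z\|$ converges for every $z\in S$ and all weak sequential cluster points of $(z_k)$ lie in $S$, then $(z_k)$ converges weakly to a point of $S$.*

(iii) (Doob) *A nonnegative supermartingale converges almost surely (a.s.) to a finite limit.*

**Definition 2.2** *For a fixed $z^\dagger=(x^\dagger,v^\dagger)\in\mathcal S$, the gradient error is $Q(z)=Q_1(x)+Q_2(v)$, where*

$$Q_1(x)=\frac1{n_p}\sum_i\|\nabla h_i(x)-\nabla h_i(x^\dagger)\|^2,\qquad Q_2(v)=\frac1{n_d}\sum_j\|\nabla\ell_j^\star(v)-\nabla\ell_j^\star(v^\dagger)\|^2.$$

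*The variance is $V(z)=\operatorname{avg}_\iota\|N_\iota z\|^2$, where $N_\iota z=(C_\iota z-C_\iota z^\dagger)-(Cz-Cz^\dagger)$. We write $V(z)=V_1(x)+V_2(v)$ for its primal and dual parts.*

Since $\operatorname{avg}_\iota N_\iota z=0$, Lemma 2.1(i) applied to each $h_i$ and $\ell_j^\star$ gives

$$\|Cz-Cz^\dagger\|^2+V(z)=\tau Q_1(x)+\sigma Q_2(v)\le\kappa\langle Cz-Cz^\dagger\mid z-z^\dagger\rangle.\tag{2.3}$$

**Definition 2.3** *For $z\in\mathcal Z$ and $z'\in\operatorname{dom}\Psi$, put*

$$\Gamma(z,z')=K(x,v')-K(x',v)=\Psi(z)-\Psi(z')+\langle Bz'\mid z\rangle.$$

*The Lagrangian gap is $\Theta(z)=\Gamma(z,z^\dagger)$. For $\beta\ge0$, the smoothed gap [14, 7] is*

$$G_\beta(z)=\sup_{z'\in\operatorname{dom}\Psi}\Big(\Gamma(z,z')-\frac\beta2\|z'-z^\dagger\|^2\Big).$$

*In particular, $G_0$ is the duality gap.*

From $-Bz^\dagger\in\partial\Psi(z^\dagger)$ we get $0\le\Theta\le G_\beta\le G_0$. Since $\langle Bz'\mid z\rangle=\langle Bz\mid z-z'\rangle$, the definition of $u-Bz\in\partial\Psi(z)$ reads

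$$u\in(A+B+C)z\quad\Longleftrightarrow\quad(\forall z'\in\operatorname{dom}\Psi)\ \ \Gamma(z,z')\le\langle u\mid z-z'\rangle.\tag{2.4}$$

## 3 Algorithm and Convergence properties

### 3.1 Algorithm

**Algorithm 3.1** ([16, Algorithm 3.1]) Fix $p,q\in\left]0,1\right]$ and $z_{-1},z_0\in\mathcal Z$, and set $w_0=z_0$. Write $z_k=(x_k,v_k)$, $y_k=(y_{1,k},y_{2,k})$ and $w_k=(w_{1,k},w_{2,k})$. For $k=0,1,\dots$, perform the following steps, all random draws being independent.

▷ Step 1. Set $y_k=2z_k-z_{k-1}$.

▷ Step 2. If $k\ge1$, set $w_{1,k}=y_{1,k}$ with probability $p$, and $w_{1,k}=w_{1,k-1}$ otherwise. Update $w_{2,k}$ in the same way with probability $q$.

▷ Step 3. Draw $\iota_k=(i_k,j_k)$ uniformly and set

$$\begin{aligned}
x_{k+1}&=\operatorname{prox}_{\tau_kf}\Big(x_k-\tau_k\big[\nabla h_{i_k}(y_{1,k})-\nabla h_{i_k}(w_{1,k})+\nabla h(w_{1,k})+L^\star y_{2,k}\big]\Big),\\
v_{k+1}&=\operatorname{prox}_{\sigma_kg^\star}\Big(v_k-\sigma_k\big[\nabla\ell^\star_{j_k}(y_{2,k})-\nabla\ell^\star_{j_k}(w_{2,k})+\nabla\ell^\star(w_{2,k})-Ly_{1,k}\big]\Big).
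\end{aligned}$$

Let $\mathsf E_k$ denote expectation conditional on the draws made before iteration $k$. These draws determine $z_k$, $y_k$ and $w_{k-1}$. Each iterate takes finitely many values, so integrability is automatic. Set

$$a_k=z_k-z^\dagger,\qquad d_k=z_k-z_{k-1},\qquad\xi_k=N_{\iota_k}y_k-N_{\iota_k}w_k.$$

Then $\mathsf E_k[\xi_k]=0$, and Step 3 is equivalent to

$$-U_kd_{k+1}-(B+C)y_k-\xi_k\in Az_{k+1}.\tag{3.1}$$

The first inequality bounds the noise by the variance at $y_k$. Write $(p_1,p_2)=(p,q)$ and $\underline p=\min\{p,q\}$. Weak convergence uses only the case $\rho=1$.

**Lemma 3.2** *For $\rho\in\left]1-\underline p,1\right]$, set*

$$\alpha_s=\frac{2(1-p_s)}{\rho-1+p_s},\qquad m(\rho)=\max_{s=1,2}\big(2(1-p_s)+\alpha_sp_s\big),\qquad W_k=\sum_{s=1}^2\alpha_sV_s(w_{s,k-1}).$$

*Then $m(1)\le4$ and, for $k\ge1$,*

$$\mathsf E_k\big[\|\xi_k\|^2+W_{k+1}\big]\le\rho W_k+m(\rho)V(y_k).\tag{3.2}$$

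*Proof.* With probability $p_s$ we have $w_{s,k}=y_{s,k}$, and block $s$ of $\xi_k$ vanishes. Otherwise $w_{s,k}=w_{s,k-1}$, and this block contributes at most $2V_s(y_{s,k})+2V_s(w_{s,k-1})$ to the mean of $\|\xi_k\|^2$ over $\iota_k$. Thus block $s$ contributes at most

$$\big(2(1-p_s)+\alpha_sp_s\big)V_s(y_{s,k})+(1-p_s)(2+\alpha_s)V_s(w_{s,k-1})$$

to the left side of (3.2), and $(1-p_s)(2+\alpha_s)=\rho\alpha_s$. Finally, $m(1)=4(1-\underline p)$. □

The second inequality contains $V(y_k)$ with the opposite sign. Let $\theta_1,\theta_2\ge0$ be strong convexity constants of $f$ and $g^\star$, and put $\delta=\min\{\theta_1\tau_0,\theta_2\sigma_0\}$. Weak convergence uses only the case $\delta=0$.

**Lemma 3.3** *Set $c=\frac12-\frac\kappa{1-\kappa}>0$ and*

$$R_k=\|a_k\|_k^2-2\langle Bd_k\mid a_k\rangle+\frac\kappa{1-\kappa}\|d_k\|^2.$$

*Then $R_k\ge\frac12\|a_k\|^2+\frac\kappa2\|d_k\|^2$ and*

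$$\mathsf E_k\big[R_{k+1}+c\|d_{k+1}\|^2+2\delta\|a_{k+1}\|_{k+1}^2\big]\le R_k+2\mathsf E_k\big[\|\xi_k\|^2\big]-\frac2\kappa V(y_k).\tag{3.3}$$

*Proof.* By (2.2), $2|\langle Bd_k\mid a_k\rangle|\le\frac12\|a_k\|^2+\frac\kappa2\|d_k\|^2$. This gives the lower bound.

Put $e=Cy_k-Cz^\dagger$ and $\Delta=z_{k+1}-y_k$, so that

$$y_k-z^\dagger=a_k+d_k,\qquad d_{k+1}=d_k+\Delta,\qquad a_{k+1}=a_k+d_k+\Delta.$$

Apply the (strong) monotonicity of $A$ to (3.1) and $-(B+C)z^\dagger\in Az^\dagger$. As $\theta_1\|x\|^2+\theta_2\|v\|^2\ge\delta\|z\|_{k+1}^2$, this yields

$$\langle U_kd_{k+1}+B(a_k+d_k)+e+\xi_k\mid a_{k+1}\rangle+\delta\|a_{k+1}\|_{k+1}^2\le0.\tag{3.4}$$

For the first term,

$$\begin{aligned}
2\langle U_kd_{k+1}\mid a_{k+1}\rangle&=\|a_{k+1}\|_k^2-\|a_k\|_k^2+\|d_{k+1}\|_k^2\\
&\ge\|a_{k+1}\|_{k+1}^2-\|a_k\|_k^2+\tfrac12\|d_{k+1}\|^2+\tfrac12\|d_k+\Delta\|^2.
\end{aligned}$$

For the second, $a_k=a_{k+1}-d_{k+1}$ and the skewness of $B$ give

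$$\langle B(a_k+d_k)\mid a_{k+1}\rangle=-\langle Bd_{k+1}\mid a_{k+1}\rangle+\langle Bd_k\mid a_k\rangle+\langle Bd_k\mid\Delta\rangle.$$

Let $T$ be the quantity inside $\mathsf E_k$ on the left of (3.3), and put $r=\frac12d_k+Bd_k$. Insert the last two displays into twice (3.4), and then complete the square in $\Delta$:

$$\begin{aligned}
T-R_k+\frac{1+\kappa}{2(1-\kappa)}\|d_k\|^2&\le-\tfrac12\|\Delta\|^2-2\langle r+e+\xi_k\mid\Delta\rangle-2\langle e+\xi_k\mid y_k-z^\dagger\rangle\\
&\le2\|r+e+\xi_k\|^2-2\langle e+\xi_k\mid y_k-z^\dagger\rangle.
\end{aligned}\tag{3.5}$$

Given the past, only $\xi_k$ is random in the last line, and it has mean zero. By (2.3) at $y_k$, the conditional expectation of that line is at most

$$2\|r+e\|^2-\frac2\kappa\|e\|^2+2\mathsf E_k\big[\|\xi_k\|^2\big]-\frac2\kappa V(y_k).$$

Convexity gives $\|r+e\|^2\le\frac1{1-\kappa}\|r\|^2+\frac1\kappa\|e\|^2$. By (2.2), $\|r\|^2=\frac14\|d_k\|^2+\|Bd_k\|^2\le\frac{1+\kappa}4\|d_k\|^2$. Hence

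$$2\|r+e\|^2-\frac2\kappa\|e\|^2\le\frac{1+\kappa}{2(1-\kappa)}\|d_k\|^2,$$

which cancels the same term on the left of (3.5). □

**Remark 3.4** Several ingredients are borrowed. The cross term in $R_k$ is that of Malitsky and Tam [11], and it also appears in [16]. Potentials such as $W_k$ are standard for loopless variance reduction [8, 9]. Cocoercivity is used at the reflected point in [4], and against sampling noise in [6]. In the next proof, the residual follows [4, 12], and the countable dense set argument follows Combettes and Pesquet [5]. The simplification comes from (3.5), which treats the reflection, the coupling and the noise in a single square and leaves all of $V(y_k)$ available for (3.2).

### 3.2 Convergence properties

#### 3.2.1 Weak convergence

**Theorem 3.5** *Suppose that (2.1) holds, and let $p,q\in\left]0,1\right]$ be arbitrary. Then, for every $z^\dagger\in\mathcal S$,*

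$$\Theta(z_k)\to0\quad\text{and}\quad Q(w_k)\to0\quad\text{a.s.}$$

*Moreover, $(z_k)_{k\in\mathbb N}$ converges weakly a.s. to an $\mathcal S$-valued random variable.*

*Proof.* Take $\rho=1$ and set $\mathcal L_k=R_k+W_k/(2\kappa)\ge0$. Add $1/(2\kappa)$ times (3.2) to (3.3). Since $m(1)\le4$, the terms in $V(y_k)$ drop out:

$$\mathsf E_k\Big[\mathcal L_{k+1}+c\|d_{k+1}\|^2+\Big(\frac1{2\kappa}-2\Big)\|\xi_k\|^2\Big]\le\mathcal L_k.\tag{3.6}$$

Both coefficients are positive because $\kappa<1/4$. Taking expectations and summing gives

$$\mathsf E\Big[\sum_{k\ge1}\big(\|d_{k+1}\|^2+\|\xi_k\|^2\big)\Big]<+\infty.\tag{3.7}$$

By (3.6), (3.7) and Lemma 2.1(iii), there is an event of probability one on which $(\mathcal L_k)$ converges, $d_k\to0$ and $\xi_k\to0$. As $p,q>0$, we may also assume that both blocks of $w_k$ are refreshed infinitely often. We argue on this event. The lower bound on $R_k$ shows that $(z_k)$ is bounded.

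*The gap and the cluster points.* By (3.1),

$$u_{k+1}:=(B+C)z_{k+1}-(B+C)y_k-U_kd_{k+1}-\xi_k\in(A+B+C)z_{k+1}.\tag{3.8}$$

Since $z_{k+1}-y_k=d_{k+1}-d_k$ and $B+C$ is Lipschitz continuous, $u_k\to0$. By (2.4),

$$(\forall z'\in\operatorname{dom}\Psi)\qquad\Gamma(z_k,z')\le\langle u_k\mid z_k-z'\rangle\to0.\tag{3.9}$$

The choice $z'=z^\dagger$ gives $\Theta(z_k)\to0$. Each $\Gamma(\cdot,z')$ is convex and lower semicontinuous, hence weakly lower semicontinuous. Thus every weak sequential cluster point $\bar z$ of $(z_k)$ satisfies $\Gamma(\bar z,\cdot)\le0$, and lies in $\mathcal S$ by (2.4).

*The gradient error.* The monotonicity of $A+B$ gives $\langle Cz_k-Cz^\dagger\mid a_k\rangle\le\langle u_k\mid a_k\rangle\to0$. So $Q(z_k)\to0$ by (2.3). Since $y_k-z_k\to0$ and the gradients are Lipschitz continuous, $Q(y_k)\to0$. For large $k$, we have $w_{s,k}=y_{s,k'}$, where $k'\le k$ is the latest refresh time of block $s$. As $k'\to\infty$, we obtain $Q(w_k)\to0$.

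*The iterates.* The equality in (2.3) now gives $W_k\to0$. Together with $d_k\to0$, $U_k\to\mathrm{Id}$ and the boundedness of $(a_k)$, this shows that $\mathcal L_k-\|a_k\|^2\to0$. Hence, for each $z^\dagger\in\mathcal S$, the sequence $\|z_k-z^\dagger\|$ converges a.s.

Almost surely, this convergence holds simultaneously for all $z^\dagger$ in a countable dense subset of $\mathcal S$. By the triangle inequality it then holds for all $z^\dagger\in\mathcal S$. Lemma 2.1(ii) gives weak convergence to a point of $\mathcal S$. The limit is weakly measurable, and hence measurable because $\mathcal Z$ is separable. □

The following check shows that no generality has been lost.

**Proposition 3.6** *The hypotheses of [16, Theorem 3.16] imply (2.1), and so do those of [16, Theorem 3.19].*

*Proof.* We first observe that, for $n>0$ and $\lambda\le1$,

$$n\tau\mu+\frac{\tau\|L\|^2}\nu\le\lambda\quad\text{and}\quad n\sigma\nu+\frac{\sigma\|L\|^2}\mu\le\lambda\qquad\Longrightarrow\qquad\kappa\le\frac\lambda n.\tag{3.10}$$

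The bounds on $\tau\mu$ and $\sigma\nu$ are immediate. Multiplying the two inequalities gives $\lambda\ge\lambda^2\ge\tau\sigma(n\mu\nu+\|L\|^2)^2/(\mu\nu)\ge4nb^2$, which is the third bound.

The hypotheses in question include [16, (3.61)] and [16, (3.95)], respectively. Each requires nondecreasing stepsizes. After nonnegative terms are discarded, the last line of each gives, for some $\epsilon>0$ and all $k$,

$$\frac1{\tau_k}\ge\epsilon+4\mu+\frac{\|L\|^2}\nu,\qquad\frac1{\sigma_k}\ge\epsilon+4\nu+\frac{\|L\|^2}\mu.$$

So the limits $\tau,\sigma$ are finite, and (3.10) applies with $n=4$ and $\lambda=1-\epsilon\min\{\tau,\sigma\}<1$. □

**Corollary 3.7** *Under (2.1), the following hold.*

(i) *For every $\beta>0$, $G_\beta(z_k)\to0$ a.s.*

(ii) *For every bounded set $D$ meeting $\mathcal S$, $\sup_{z'\in D\cap\operatorname{dom}\Psi}\Gamma(z_k,z')\to0$ a.s.*

(iii) *The variance $\mathsf E[\|\xi_k\|^2]$ of the gradient estimator tends to zero.*

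*Proof.* By (3.9), $0\le G_\beta(z_k)\le\langle u_k\mid a_k\rangle+\|u_k\|^2/(2\beta)$. Likewise, the supremum in (ii) lies between $0$ and $\|u_k\|\sup_{z'\in D}\|z_k-z'\|$. Part (iii) follows from (3.7). □

**Remark 3.8** We compare these statements with [16].

(i) Theorem 3.5 contains [16, Theorem 3.16]. The first two lines of [16, (3.61)] are not needed. They force $4\max\{\mu,\nu\}\max\{p,q\}<1$ and $2(1-\underline p)\max\{\tau,\sigma\}<\underline p$. For $p=q=1/N$ they therefore restrict the stepsizes to $\mathcal O(1/N)$, whereas (2.1) does not depend on $N$.

(ii) The smoothed gap in [16, Theorem 3.19] has nondecreasing parameters $\beta_k>0$ and uses the norms $\|\cdot\|_k$. It lies between $0$ and $G_{\beta_0}$, so Corollary 3.7(i) gives its convergence. Parts (ii) and (iii) give [16, Corollaries 3.17 and 3.18], the former without its restriction to finite dimension.

(iii) The descent inequalities for the particular Lyapunov functions of [16] are neither used nor reproved. Inequality (3.6) replaces both.

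#### 3.2.2 Linear convergence

**Theorem 3.9** *Suppose that (2.1) holds and that $\theta_1,\theta_2>0$. Let $\rho\in\left]1-\underline p,1\right[$ satisfy*

$$3(1-\rho)\le2\delta\rho,\qquad\frac{2\kappa}{1-\kappa}+(1-\rho)b^2\le\rho,\qquad\kappa\,m(\rho)\le1.\tag{3.11}$$

*Then $X_k:=\|z_{k+1}-z^\dagger\|^2+Q(w_k)+G_0(z_{k+1})$ satisfies $\mathsf E[X_k]=\mathcal O(\rho^k)$. In particular, $\mathsf E[\Theta(z_k)]$ and $\mathsf E[G_\beta(z_k)]$ are $\mathcal O(\rho^k)$.*

*Proof.* Young's inequality gives $R_k\le3\|a_k\|_k^2+\big(\frac{b^2}2+\frac\kappa{1-\kappa}\big)\|d_k\|^2$. The first two conditions in (3.11) therefore imply

$$(\rho^{-1}-1)R_k\le2\delta\|a_k\|_k^2+c\|d_k\|^2.$$

So the left side of (3.3) is at least $\rho^{-1}\mathsf E_k[R_{k+1}]$. Adding twice (3.2) and using the third condition, we get

$$\mathsf E_k[R_{k+1}+2\rho W_{k+1}]\le\rho\,(R_k+2\rho W_k).$$

Thus $\|a_k\|^2$, $\|d_k\|^2$ and $W_k$ have expectations $\mathcal O(\rho^k)$. The same follows for $Q(y_k)$ and $V(y_k)$ by Lipschitz continuity, for $\|\xi_k\|^2$ by (3.2), and for $\|u_k\|^2$ by (3.8). Next,

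$$\mathsf E[Q_s(w_{s,k})]=(1-p_s)\mathsf E[Q_s(w_{s,k-1})]+p_s\mathsf E[Q_s(y_{s,k})]$$

and $1-p_s<\rho$, so $\mathsf E[Q(w_k)]=\mathcal O(\rho^k)$. Finally, $\Psi$ is $\delta$-strongly convex on $\mathcal Z$, so (3.9) improves to

$$\Gamma(z_k,z')\le\langle u_k\mid z_k-z'\rangle-\frac\delta2\|z_k-z'\|^2\le\frac{\|u_k\|^2}{2\delta}.$$

Taking the supremum over $z'$ bounds $G_0(z_k)$. □

This recovers the rate $\rho_0$ of [16, Theorem 3.21] for all the parameters allowed there.

**Proposition 3.10** *Under the hypotheses of [16, Theorem 3.21], Theorem 3.9 applies with some $\rho<\rho_0$. Consequently $\mathsf E[X_k]=o(\rho_0^k)$, and $\mathsf E_k[X_k]=o(\rho_0^k)$ a.s.*

*Proof.* Those hypotheses make the stepsizes nondecreasing and bounded. Put $\gamma=\max\{\tau,\sigma\}$, $\bar\mu=\max\{\mu,\nu\}$ and $\bar p=\max\{p,q\}$. Letting $k\to\infty$ in [16, (3.106)] gives

$$2(1-\rho_0)\le\delta\rho_0,\qquad4\bar\mu\big(2\gamma(1-\underline p)+\bar p\big)\le\rho_0<1,\qquad(2\gamma+1)(1-\underline p)\le\rho_0.\tag{3.12}$$

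In particular, $\rho_0>1-\underline p$, and the first condition in (3.11) holds strictly at $\rho_0$.

Put $t=\rho_0^{-1}-1>0$. Discarding nonnegative terms in [16, (3.107)] and passing to the limit gives

$$\frac1\tau\ge4\mu+\frac{\|L\|^2}\nu+t\big(2\mu+\sigma\|L\|^2\big),\qquad\frac1\sigma\ge4\nu+\frac{\|L\|^2}\mu+t\big(2\nu+\tau\|L\|^2\big).\tag{3.13}$$

So (3.10) applies with $n=4+2t$ and $\lambda=1-tb^2\in\left]0,1\right]$. Hence $\kappa<1/4$ and

$$\frac{2\kappa}{1-\kappa}\le\frac{2\lambda}{3+2t}<\frac\lambda{1+t}=\rho_0-(1-\rho_0)b^2.$$

This is the second condition, with strict inequality.

By (3.13), $\tau\|L\|^2\le\nu$, and so $\kappa\le4\bar\mu\gamma$. The last inequality in (3.12) gives $\alpha_s\le1/\gamma$ at $\rho=\rho_0$. Therefore

$$\kappa\,m(\rho_0)\le4\bar\mu\big(2\gamma(1-\underline p)+\bar p\big)<1.$$

All three conditions are strict at $\rho_0$, so by continuity they hold at some $\rho\in\left]1-\underline p,\rho_0\right[$. Then $\sum_k\rho_0^{-k}\mathsf E[X_k]<+\infty$, which gives both conclusions. □

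## 4 Complexity

We count evaluations of the component gradients $\nabla h_i$ and $\nabla\ell_j^\star$.

**Corollary 4.1** *Suppose that $\theta=\min\{\theta_1,\theta_2\}>0$. Set $N=\max\{n_p,n_d\}$ and $M=\max\{\mu,\nu,\|L\|\}$. Choose $p=q=1/N$ and $\tau_k=\sigma_k=1/(8M)$. As $\varepsilon\to0$, the accuracy $\mathsf E[X_k]\le\varepsilon$ is reached after an expected number*

$$\mathcal O\big((N+M/\theta)\log(1/\varepsilon)\big)$$

*of evaluations.*

*Proof.* Here $\kappa\le1/8$, $b^2\le1/64$ and $\delta=\theta/(8M)$. Define $\rho$ by $1-\rho=\min\{p/2,\delta/3\}$. Then $\rho\ge1/2$ and $\rho-1+p\ge p/2$, so $m(\rho)\le6$. The conditions (3.11) follow from

$$3(1-\rho)\le\delta\le2\delta\rho,\qquad\tfrac27+\tfrac1{128}<\tfrac12,\qquad\tfrac68<1.$$

Since $(1-\rho)^{-1}=\max\{2N,24M/\theta\}$, Theorem 3.9 gives the stated bound for the number of iterations. The initialization costs at most $2N$ evaluations, and each iteration costs at most $4+pn_p+qn_d\le6$ on average. □

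**Remark 4.2** For $\mu=\nu$, the bound is written as $\mathcal O((N+\mu/\theta)\log(1/\varepsilon))$ in [16, Corollary 4.1]. The proof there absorbs $\chi=10\mu+\|L\|^2/\mu$ into $\mathcal O(\mu)$, and so treats $\|L\|/\mu$ as a constant. Since $M\le\chi$, Corollary 4.1 gives that bound under the same convention, and it makes the dependence on $\|L\|$ explicit.

## 5 Conclusion

The convergence of Algorithm 3.1 rests on two inequalities, (3.2) and (3.3), in which the variance at the reflected point has opposite signs. A weighted sum of them gives a supermartingale, and the resulting vanishing residual controls the gap functions. This proves the main theorem of [16] for all updating probabilities under condition (2.1). Changing the weights gives the linear rate. We make no claim that the constant $1/4$ in (2.1) is sharp.

## References

[1] A. Alacaoglu, Y. Malitsky and V. Cevher, Forward-reflected-backward method with variance reduction, *Comput. Optim. Appl.*, Vol. 80, pp. 321-346, 2021.

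[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2nd ed., 2017.

[3] L. M. Briceño-Arias and P. L. Combettes, A monotone+skew splitting model for composite monotone inclusions in duality, *SIAM J. Optim.*, Vol. 21, pp. 1230-1250, 2011.

[4] V. Cevher and B. C. Vũ, A reflected forward-backward splitting method for monotone inclusions involving Lipschitzian operators, *Set-Valued Var. Anal.*, Vol. 29, pp. 163-174, 2021.

[5] P. L. Combettes and J.-C. Pesquet, Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, *SIAM J. Optim.*, Vol. 25, pp. 1221-1248, 2015.

[6] D. Davis, SMART: The stochastic monotone aggregated root-finding algorithm, arXiv:1601.00698, 2016.

[7] O. Fercoq, Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient, *Open J. Math. Optim.*, Vol. 4, No. 6, 2023.

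[8] T. Hofmann, A. Lucchi, S. Lacoste-Julien and B. McWilliams, Variance reduced stochastic gradient descent with neighbors, *Adv. Neural Inf. Process. Syst.*, Vol. 28, 2015.

[9] D. Kovalev, S. Horváth and P. Richtárik, Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop, *Proc. Algorithmic Learning Theory*, PMLR, Vol. 117, pp. 451-467, 2020.

[10] Y. Malitsky, Projected reflected gradient methods for monotone variational inequalities, *SIAM J. Optim.*, Vol. 25, pp. 502-520, 2015.

[11] Y. Malitsky and M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, *SIAM J. Optim.*, Vol. 30, pp. 1451-1472, 2020.

[12] V. D. Nguyen and B. C. Vũ, Convergence analysis of the stochastic reflected forward-backward splitting algorithm, *Optim. Lett.*, Vol. 16, pp. 2649-2679, 2022.

[13] A. Salim, L. Condat, K. Mishchenko and P. Richtárik, Dualize, split, randomize: Toward fast nonsmooth optimization algorithms, arXiv:2004.02635, 2020.

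[14] Q. Tran-Dinh, O. Fercoq and V. Cevher, A smooth primal-dual optimization framework for nonsmooth composite convex minimization, *SIAM J. Optim.*, Vol. 28, pp. 96-134, 2018.

[15] Q. Tran-Dinh and N. Nguyen-Trung, Unbiased and biased variance-reduced forward-reflected-backward splitting methods for stochastic composite inclusions, arXiv:2603.15576, 2026.

[16] B. C. Vũ and D. Papadimitriou, Doubly stochastic primal dual splitting algorithm with variance reduction for saddle point problems, preprint, Optimization Online, https://optimization-online.org/?p=25015, first posted 2023. Numbering refers to the revised version in which weak convergence is Theorem 3.16.

[17] I. Walwil and O. Fercoq, The smoothed duality gap as a stopping criterion, arXiv:2403.12579, 2024.
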